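# Instance-Optimal Confidence Intervals from Occupancy Counts: Entropy and Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turing's estimator, and the authorship attribution methods built on it, use categorical data only through the occupancy counts. We ask how short a confidence interval (CI) computed from these counts can be at a given population, if it must have its nominal coverage at all populations. For independent sampling and any fixed confidence level above $3/4$, we construct a single CI that competes with all such CIs, including those designed for the true population. Given a constant factor more data, its width is, with probability at least $1-\varepsilon$, at most $1+\varepsilon$ times the smallest attainable median width. The factor depends only on $\varepsilon$ and the level. We prove this for Shannon's entropy, given a strict upper bound on the number of letters. We also prove it for the Le Cam divergence between any two distributions on a countable alphabet, given samples of equal size. For the total variation, squared Hellinger, and Jensen–Shannon divergences, no such CI exists: for every $\beta<7/6$, samples of size $n^\beta$ do not suffice to match the tailored CIs at size $n$.

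**Keywords:** Turing's estimator, occupancy counts, confidence intervals, instance optimality, entropy, authorship attribution

## 1 Introduction

A sample from a large alphabet often misses much of the population. Information about the missing part is carried by the occupancy counts, which record how many letters were seen once, twice, and so on. Turing's estimator is the classical example of their use. Chang, Grabchak, and Zhang (2025) compare several confidence intervals (CIs) based on it and propose a heuristic for choosing among them from the data. They apply these CIs to authorship attribution, as an alternative to comparing diversity indices such as Shannon's entropy. Their work raises a general question: can one procedure always do as well as the CI that is best suited to the population at hand?

We study this question for the two quantities on which attribution rests, namely the diversity of one author and the divergence between two authors. The competing CI may be designed with full knowledge of the true probabilities. It is required only to ignore the names of the letters and to keep its coverage at every other population. The width of the best such CI can be far below the minimax rate.

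The paper has three goals. First, we construct a CI for Shannon's entropy that matches this competitor at every distribution with fewer than $K$ letters, where $K$ is known. The loss is a constant factor in sample size, which does not depend on $K$, and a factor of $1+\varepsilon$ in width. Second, for two samples of equal size, we prove the same result for the Le Cam divergence at every pair of distributions, with no bound on the alphabet. Third, we show that the result fails by a polynomial factor for the total variation, squared Hellinger, and Jensen–Shannon divergences. Thus exactly one of these four standard divergences admits such a CI. Throughout, observations are independent and the confidence level is fixed and above $3/4$.

Section 2 reviews earlier work. Section 3 defines the benchmark and the CIs. Section 4 treats entropy, Section 5 treats divergences, and Section 6 discusses limitations. Appendix A collects the known results that we use, and Appendix B contains the proofs.

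## 2 Literature Review

Turing's estimator appeared in Good (1953). Zhang (2012) used the same viewpoint to estimate entropy, and a closely related estimator is due to Grassberger (1988). Valiant and Valiant (2011) showed that, in the worst case over $K$ letters, estimating entropy takes on the order of $K/\log K$ observations. The minimax rate was found by Jiao et al. (2015) and by Wu and Yang (2016).

Several results go beyond the worst case. Acharya et al. (2017) show that profile maximum likelihood competes with any symmetric estimator, at the cost of a factor $e^{O(\sqrt n)}$ in its worst-case failure probability. Hao and Orlitsky (2020) compete at every distribution with one particular rival, the plug-in estimator on a larger sample. Adar (2026) studies instance-optimal estimation of the $\ell_2$ norm. Its square is Simpson's index, which, unlike entropy, has an unbiased estimator.

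In testing, Valiant and Valiant (2017) give an instance-optimal test of a known distribution. For the null hypothesis that two unknown distributions are equal, Diakonikolas and Kane (2016) give adaptive tests, and Lam-Weil et al. (2022) find local minimax rates up to logarithmic factors. Acharya et al. (2012) prove a lower bound with exponent $7/6$ for competitive closeness testing. Our negative result uses their idea that well-separated probabilities reveal the names of letters, together with the moment matching of Lepski et al. (1999). We know of no earlier CI for entropy or for a divergence that matches every tailored, label-invariant CI within a constant factor in sample size.

Our benchmark is in the spirit of Cai et al. (2013). Optimizing over the populations that fit the data goes back to Harris (1959), Efron and Thisted (1976), and Donoho (1988). Valiant (2011) obtained lower bounds from Poisson approximations to the occupancy counts of rare letters. Our proof adds two ingredients. One is a random replacement of letters, which turns any population that fits a large sample into one that cannot be detected in a smaller sample (Lemma 5). The other is a simultaneous extremality property of moment problems with interval constraints (Lemma 6). It is related to classical theorems of Markov; see Krein and Nudelman (1977).

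## 3 Confidence Intervals from Occupancy Counts

We consider two settings. In the *one-sample setting*, a population is a distribution $\mathcal P=\{p_\ell\}$ with at most $K$ letters, where $K\ge2$ is known. In the *two-sample setting*, a population is any pair $\mathcal P=\{p_\ell\}$, $\mathcal Q=\{q_\ell\}$ of distributions on a countably infinite alphabet, and we observe independent samples of the same size from each.

The count of a letter is an integer $x$ in the first setting and a pair $x=(i,j)$ in the second. We write $r=x$ or $r=i+j$ for its total. The occupancy count $N_x$ is the number of letters with count $x\neq0$. In the one-sample setting we also include $N_0=K-\sum_{r\ge1}N_r$. For a sample of size $n$, Turing's estimator of order $r$ is $T_r=(r+1)N_{r+1}/n$.

Fix $\alpha\in(0,1/4)$ and a functional $F$ of the population. By a *CI* we mean a closed interval $I$, possibly empty, that is computed from the occupancy counts and auxiliary randomness. This includes every procedure that is unaffected by renaming the letters, since the counts are sufficient for the pattern of ties in the data. A CI is *honest* if it contains $F$ with probability at least $1-\alpha$ at every population. At a given population, our benchmark is
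$$
W_n=\inf\{w:\ \text{some honest CI at sample size } n \text{ has } \mathrm P(|I|\le w)\ge 1/2\},
$$
where $|I|$ is the width. The infimum is taken separately at each population.

We now construct our CI, denoted $I_n$. Let $t=n-n^{2/3}$. From each sample, keep a random subsample whose size is an independent Poisson variable with mean $t$. If $t<1$, or if one of these sizes exceeds $n$, report the whole range of $F$. Otherwise, let $N=(N_x)$ be the occupancy counts of the subsamples.

Put $\lambda_\ell=tp_\ell$ or $\lambda_\ell=(tp_\ell,tq_\ell)$, and let $\nu$ be the measure with a unit atom at each $\lambda_\ell$. In the one-sample setting, pad the list with zeros to length $K$. In the two-sample setting, omit zeros. Then $\nu$ belongs to the following convex set $\mathcal M_t$.

- *One sample:* measures on $[0,t]$ with total mass $K$ and first moment $t$.
- *Two samples:* measures on $[0,t]^2\setminus\{0\}$ under which each coordinate has integral $t$.

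Write $s$ for the sum of the coordinates of $\lambda$. Let $Y$ have independent Poisson coordinates with mean $\lambda$, and let $v_x(\lambda)=\mathrm P(Y=x)$. For a measure $\nu'$ and a function $g$, define
$$
m_x(\nu')=\int v_x\,d\nu',\qquad E_{\nu'}g=\int \mathrm E g(Y)\,d\nu',\qquad V_{\nu'}g=\int \operatorname{Var} g(Y)\,d\nu' .
$$
We compare two arrays by
$$
\Delta(m,m')=\sum_x w_x\left(\sqrt{m_x}-\sqrt{m'_x}\right)^2,\qquad w_x=\max(r,1)^{-3},
$$
and abbreviate $\Delta(m(\nu),m(\nu'))$ to $\Delta(\nu,\nu')$.

We also use a three-dimensional space $\mathcal G$ of functions that vanish at zero. For one sample, it is spanned by $r$, $rh_{r-1}$, and $rh_{r-1}^2$, where $h_r=\sum_{j=1}^r1/j$. The corresponding statistics are proportional to $\sum T_r$, $\sum h_rT_r$, and $\sum h_r^2T_r$. For two samples, it is spanned by $1_{[r\ge1]}$ and
$$
g_1(i,j)=\frac{(i-j)^2-r}{2(r-1)}1_{[r\ge2]},\qquad g_2(i,j)=\frac{2ij}{r-1}1_{[r\ge2]}.
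$$
Statistics of the form $g_1$ are standard in closeness testing (Acharya et al., 2012). With the convention $0/0=0$, set
$$
Z(\nu')=\Delta(N,m(\nu'))+\sup_{g\in\mathcal G}\frac{\left(\sum_x g(x)N_x-E_{\nu'}g\right)^2}{V_{\nu'}g}.
$$

Entropy and the Le Cam divergence both extend to affine functions on $\mathcal M_t$, as given below. We define $I_n$ to be the smallest closed interval that contains
$$
\{F(\nu'):\ \nu'\in\mathcal M_t,\ Z(\nu')\le 6/\alpha\}.
$$
Its endpoints are the values of two convex programs, and it has no tuning parameters.

**Proposition 1.** *In both settings, $I_n$ is honest for every $n$.*

## 4 CIs for Shannon's Entropy

Let $F$ be the entropy $H=-\sum p_\ell\log p_\ell$, extended by $H(\nu')=\log t-t^{-1}\int\lambda\log\lambda\,d\nu'$. Some bound $K$ is needed here. Without one, an undetectable amount of mass could make the entropy arbitrarily large.

**Theorem 1.** *For every $\alpha\in(0,1/4)$ and $\varepsilon\in(0,1)$ there is a constant $C=C(\alpha,\varepsilon)$ with the following property. For every $K\ge2$, every distribution with fewer than $K$ letters, every $n\ge1$, and every $n'\ge Cn$,*
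$$
\mathrm P\big(|I_{n'}|\le(1+\varepsilon)W_n\big)\ge1-\varepsilon. \tag{1}
$$

The proof also identifies the optimal width. Let $E_1(\lambda)=\int_\lambda^\infty u^{-1}e^{-u}du$. For $B>0$, call $\{\nu'\in\mathcal M_t:\Delta(\nu',\nu)\le B\}$ the *ball*, and let $\omega_t$ be the length of the range of $\int\lambda E_1(\lambda)\,d\nu'$ over it. Define $G_t>0$ by
$$
G_t^2=t\sigma^2+S_t+t(H-\log t)_+^2+\log^2(1+t),
$$
where
$$
\sigma^2=\sum_\ell p_\ell(\log p_\ell+H)^2,\qquad S_t=\int\min(s,1)\,d\nu .
$$

**Proposition 2.** *Take $B=24/\alpha$ and $R_t=(\omega_t+G_t)/t$. There is a constant $C=C(\alpha)$ such that, at every distribution with fewer than $K$ letters,*
$$
W_n\ge R_t/C\ \text{ for } t\ge Cn,\qquad W_n\le CR_{n-n^{2/3}}\ \text{ for } n\ge C.
$$

The quantity $G_t/t$ is a sampling error. To interpret $\omega_t$, note that
$$
\frac1t\int\lambda E_1(\lambda)\,d\nu=\int_t^\infty\Big(\sum_\ell p_\ell e^{-up_\ell}\Big)\frac{du}{u}.
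$$
The inner sum is the expected missing mass of a Poisson sample with mean size $u$. Thus $\omega_t/t$ measures how well the present occupancy counts determine the accumulated future missing mass.

### Discrete Uniform Distribution

Chang et al. (2025) study uniform distributions whose support grows with the sample size. These show how far $W_n$ can lie below the minimax rate.

**Proposition 3.** *Let the population be uniform on $k=\lfloor n^\gamma\rfloor$ letters, where $1<\gamma<3/2$, and let $K=2k$. Then $|I_n|\to0$ in probability.*

In this range the missing mass tends to one, and no estimator of entropy is uniformly consistent over distributions with $K$ letters. Nevertheless, $I_n$ is honest over all of them and shrinks to a point here. The exponent agrees with that of generalized uniformity testing (Batu and Canonne, 2017).

## 5 Authorship Attribution and CIs for Divergences

Chang et al. (2025) compute, for each $r$, the fraction of words in one text that occur $r$ times in another, and compare it with a CI based on $T_r$. Disagreement suggests different authors. Agreement alone cannot certify that the two distributions are close. For example, let $\mathcal P$ and $\mathcal Q$ be uniform on disjoint sets of $n^3$ words. With high probability no word is repeated, and then every one of these fractions equals $T_r$ exactly.

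A CI for a divergence gives evidence in both directions. Consider the Le Cam divergence
$$
L=\frac12\sum_\ell\frac{(p_\ell-q_\ell)^2}{p_\ell+q_\ell}\in[0,1].
$$
It has a direct meaning for attribution. Choose an author by a fair coin, draw one word, and guess the author by sampling from the posterior distribution. The probability of a wrong guess is $(1-L)/2$.

Define
$$
\phi_1(\lambda)=\frac{(\lambda_1-\lambda_2)^2}{2s},\qquad \phi_2(\lambda)=\frac{2\lambda_1\lambda_2}{s}.
$$
We extend $L$ to $\mathcal M_t$ by $tL(\nu')=\int\phi_1\,d\nu'=t-\int\phi_2\,d\nu'$. To describe the optimal width, set
$$
(\phi,\ G_t^2)=\begin{cases}(\phi_1,\ S_t+tL)&\text{if } L\le1/2,\\ (\phi_2,\ 1+t(1-L))&\text{if } L>1/2,\end{cases}
$$
and let $\omega_t$ be the length of the range of $\int\phi e^{-s}d\nu'$ over the ball.

**Theorem 2.** *Let $F=L$. For every $\alpha\in(0,1/4)$ and $\varepsilon\in(0,1)$ there is a constant $C=C(\alpha,\varepsilon)$ such that (1) holds at every pair $(\mathcal P,\mathcal Q)$, for all $n\ge1$ and $n'\ge Cn$. The bounds of Proposition 2 also hold at every pair, with $\omega_t$ and $G_t$ as just defined.*

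The choice of divergence matters. The total variation, squared Hellinger, and Jensen–Shannon divergences are, respectively,
$$
\frac12\sum|p_\ell-q_\ell|,\qquad 1-\sum\sqrt{p_\ell q_\ell},\qquad \frac12\sum\Big(p_\ell\log\frac{2p_\ell}{p_\ell+q_\ell}+q_\ell\log\frac{2q_\ell}{p_\ell+q_\ell}\Big).
$$

**Theorem 3.** *Let $F$ be one of these three divergences. Let $\alpha\in(0,1/4)$, $\beta\in(1,7/6)$, and $\tau=(7/6-\beta)/10$. For all sufficiently large $n$ and every honest CI $I$ at a sample size of at most $n^\beta$, there is a pair $(\mathcal P,\mathcal Q)$ at which*
$$
\mathrm P(|I|\ge n^{\tau}W_n)\ge1/2.
$$

The squared Hellinger divergence always lies between $L/2$ and $L$, so the contrast is not a matter of size. The summand of $L$ is singular only at the origin, where letters are rare in both samples and cannot be identified. The other three summands are singular along entire rays. A tailored CI can identify letters on these rays by their frequencies, and then only has to verify probabilities that a single CI must learn.

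## 6 Discussion

For entropy and the Le Cam divergence, choosing a CI to suit the population gains at most a constant factor in sample size and a factor of $1+\varepsilon$ in width. For three other standard divergences the gain can be polynomial.

These are theoretical results. We have not optimized the constants or studied the numerical solution of the convex programs, and we make no claim about performance at moderate sample sizes. The model assumes independent observations, which is only an approximation for text. We also do not treat samples of very different sizes, and we do not claim that the exponent $7/6$ is sharp.

## Appendix A Known Results

Here $d_{\rm TV}$ denotes the total variation distance between laws.

**(A1)** If $Y$ is Poisson with mean $\lambda$, then $\mathrm E[Yg(Y-1)]=\lambda \mathrm Eg(Y)$ and $\operatorname{Var}g(Y)\le\lambda \mathrm E[g(Y+1)-g(Y)]^2$.

**(A2)** For vectors of independent Poisson variables with summable means $(a_i)$ and $(a_i')$, we have $d_{\rm TV}\le\sum|a_i-a'_i|$ and $d_{\rm TV}^2\le\sum(\sqrt{a_i}-\sqrt{a_i'})^2$. If $\mathcal L_y$ is the likelihood ratio of the means $a_i(1+y_i)$ to the means $a_i$, then, under the latter,
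$$
\mathrm E\,\mathcal L_y\mathcal L_{y'}=\exp\Big(\sum a_iy_iy_i'\Big). \tag{2}
$$
Let $u_\ell$ be the sum of $a_iy_i^2$ over the coordinates of letter $\ell$, and let $0<\eta\le1$. By (2), the perturbation $y$ has $d_{\rm TV}\le\eta$ if $\sum u_\ell\le\eta^2$. If each letter's perturbation is multiplied by an independent fair sign, the chi-squared divergence is $\prod\cosh u_\ell-1$. In that case $\sum u_\ell^2\le\eta^2$ suffices.

**(A3)** A sum of independent Bernoulli variables with summable parameters $\pi_\ell$ is within $\sup\pi_\ell$ in total variation of the Poisson law with the same mean (Barbour and Hall, 1984).

**(A4)** The function $\big(\sum_\ell(a_\ell-b_\ell)^2/(a_\ell+b_\ell)\big)^{1/2}$ is a metric on nonnegative summable sequences (see Topsøe, 2000).

**(A5)** Let $\mathcal P$ be a known distribution on a finite set, and fix an error probability. There is a test that accepts $\mathcal P$, rejects every distribution at $\ell_1$ distance more than $\zeta$ from it, and uses $O(\zeta^{-1}+\zeta^{-2}\|\mathcal P^-\|_{2/3})$ observations. Here $\mathcal P^-$ is $\mathcal P$ without its largest entry (Valiant and Valiant, 2017). If $\mathcal P^-$ has $J$ nonzero entries, then $\|\mathcal P^-\|_{2/3}\le\sqrt J\,\|\mathcal P^-\|_1$.

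## Appendix B Proofs

### B.1 Honesty and the main argument

*Proof of Proposition 1.* Extend the samples to infinite sequences, so that the Poisson subsamples are always defined. The counts of different letters are then independent and Poisson. Hence $\operatorname{Var}N_x\le m_x(\nu)=\mathrm EN_x$, which gives $\mathrm E(\sqrt{N_x}-\sqrt{m_x(\nu)})^2\le1$. In both settings $\sum w_x<3$. The supremum in $Z(\nu)$ is a squared Mahalanobis norm in dimension at most three, so its mean is at most three. Therefore $\mathrm EZ(\nu)\le6$, and $Z(\nu)\le6/\alpha$ with probability at least $1-\alpha$. On this event $I_n$ contains $F$, whether or not a Poisson size exceeds $n$. ∎

In Sections B.1–B.5, $F$ is $H$ or $L$. When $F=H$, the true distribution has fewer than $K$ letters. Set
$$
b=6/\min(\alpha,\varepsilon/2),\qquad B=4b,\qquad \eta=(1-4\alpha)/20 .
$$
Choose $M\ge1$ so that, for every $n\ge1$, a Poisson variable with mean $\bar n=Mn$ is less than $n$ with probability at most $\eta$. All constants, including those in $O(\cdot)$, depend only on $\alpha$ and $\varepsilon$. We write $\omega=\omega_t$ and $G=G_t$. For $t\ge1$ we have $S_t\ge1$ and $G\ge1$.

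**Lemma 1.** *If $t=n'-(n')^{2/3}$ exceeds a constant, then $t|I_{n'}|\le\omega+O(G+\sqrt\omega)$ with probability at least $1-\varepsilon$.*

**Lemma 2.** *For all $n\ge1$, $G_n=O(nW_n)$.*

**Lemma 3.** *If $\theta=\bar n/t$ is below a positive constant, then*
$$
tW_n\ge\omega-O\big(G\log(1/\theta)+\omega/\sqrt t\big).
$$

*Proof of Theorems 1 and 2 and Proposition 2.* The definitions give $G_t/\sqrt t=O(G_n/\sqrt n)$ for $t\ge n$. By Lemma 2, $G=O(\sqrt\theta\,tW_n)$. Since $t\ge1/\theta$, Lemma 3 then gives $\omega\le(1+o(1))tW_n$ as $\theta\to0$, uniformly in $n$, $K$, and the population. It follows that $\sqrt\omega\le\sqrt{\omega G}=o(tW_n)$, and Lemma 1 yields (1).

For Proposition 2 and its analogue for $L$, take $\varepsilon=1/2$, so that $B=24/\alpha$. The lower bound has just been proved. The upper bound follows from Proposition 1 and Lemma 1. ∎

### B.2 Proof of Lemma 1

With probability at least $1-\varepsilon/2-2(n')^{-1/3}$, the Poisson sizes are at most $n'$ and $Z(\nu)\le b$. On this event, every $\nu'$ used to define $I_{n'}$ lies in the ball and satisfies
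$$
|E_{\nu'}g-E_\nu g|\le\sqrt{bV_{\nu'}g}+\sqrt{bV_\nu g},\qquad g\in\mathcal G. \tag{3}
$$

**Entropy.** Let $\gamma_0$ be Euler's constant. Differentiating in $\lambda$ shows that
$$
\mathrm Eh_Y=\int_0^\lambda\frac{1-e^{-u}}u\,du=\log\lambda+\gamma_0+E_1(\lambda). \tag{4}
$$
Put $a=\log t-H$, so that $\int\lambda(\log\lambda-a)^2d\nu=t\sigma^2$, and put $U=1+\int se^{-s/2}d\nu$. Then
$$
(1+a^2)U=O(G^2). \tag{5}
$$
Indeed, $U=O(S_t)$. If $a<0$, then $a^2U=O(ta^2)=O(G^2)$. If $a\ge0$, use $a\le\log t$ and $a\le|\log\lambda-a|+(\log\lambda)_+$.

Let $y_r=h_r-a-\gamma_0$. The functions $g(r)=r(y_{r-1}-1)$ and $f(r)=ry_{r-1}^2$ belong to $\mathcal G$. Since $\nu$ and $\nu'$ have the same first moment, (A1) and (4) give
$$
t\big(H(\nu')-H\big)=\int\lambda E_1(\lambda)\,d(\nu'-\nu)-(E_{\nu'}g-E_\nu g). \tag{6}
$$
It suffices to show that the last term is $O(G)$. We have $g(r+1)-g(r)=y_r-1_{[r=0]}$ and $\mathrm Ef(Y)=\lambda \mathrm Ey_Y^2$. Thus (A1) gives
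$$
V_{\nu'}g\le2E_{\nu'}f+2m_1(\nu'),\qquad m_1(\nu')\le2m_1(\nu)+2B=O(G^2). \tag{7}
$$

We first bound $E_\nu f$. By (A1),
$$
(1-e^{-\lambda})^2=\operatorname{Cov}(h_Y,Y)^2\le\lambda\operatorname{Var}h_Y\le\lambda^2\mathrm E(1+Y)^{-2}\le\min(\lambda^2,2). \tag{8}
$$
By (4), $|\mathrm Ey_Y|\le|\log\lambda-a|+e^{-\lambda}$ for $\lambda\ge1$, and $|\mathrm Ey_Y|\le1+|a|$ for $\lambda<1$. Together with (5) and (8), this gives $E_\nu f=O(G^2)$.

Next we transfer this bound to $\nu'$. We have
$$
f(r+1)-f(r)=y_r^2+(2y_r-1/r)1_{[r\ge1]}.
$$
Also, $\lambda\mathrm E[Y^{-2};Y\ge1]\le\min(\lambda^2,2)=O(\mathrm Ef(Y))$ by the first inequality in (8). Therefore $\operatorname{Var}f(Y)=O(\lambda\mathrm Ey_Y^4+\mathrm Ef(Y))$.

Let $\Gamma=2+2\log t+|a|$, which is $O(G)$. If $Y\le t^2$, then $|y_Y|\le\Gamma$. For $\lambda\le t$,
$$
\mathrm E[y_Y^4;Y>t^2]\le t\sup_{r>t^2}y_r^4/r=O(\Gamma^4/t).
$$
Hence $V_{\nu'}f=O(\Gamma^2E_{\nu'}f+\Gamma^4)$ throughout $\mathcal M_t$. Applying (3) to $f$ now gives $E_{\nu'}f=O(E_\nu f+\Gamma^2)=O(G^2)$. By (7), which also holds for $\nu$, and by (3), the last term in (6) is $O(G)$.

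**Le Cam divergence.** Given its total $r$, the difference of the coordinates of $Y$ is a sum of $r$ independent signs with mean $\delta=(\lambda_1-\lambda_2)/s$. For $r\ge2$ we have $g_1+g_2=r/2$, $\mathrm E(g_1\mid r)=r\delta^2/2$, and
$$
\operatorname{Var}(g_1\mid r)=\frac{r(r-2)}{r-1}\delta^2(1-\delta^2)+\frac{r(1-\delta^4)}{2(r-1)}\le(1-\delta^2)(r\delta^2+2).
$$
By (A1), $\operatorname{Var}(r1_{[r\ge2]})\le4s$. It follows that
$$
\operatorname{Var}g_1(Y)\le4\phi_1+2\min(s,1),\qquad\operatorname{Var}g_2(Y)\le6\phi_2, \tag{9}
$$
and that, for $0<\theta\le1$ and $k=1,2$,
$$
\sum_x\theta^{r-1}g_k(x)v_x=\phi_k\,\big(e^{-(1-\theta)s}-e^{-s}\big). \tag{10}
$$

The variance of $1_{[r\ge1]}$ is at most its mean, so (3) gives $\int\min(s,1)\,d\nu'=O(S_t)$. Let $D=|\int\phi\,d(\nu'-\nu)|$. By (3), (9), and (10) with $\theta=1$,
$$
\int\phi\,d(\nu'-\nu)=\int\phi e^{-s}\,d(\nu'-\nu)+O(G+\sqrt D).
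$$
Thus $D=O(\omega+G)$, and the error term is $O(G+\sqrt\omega)$. ∎

### B.3 Proof of Lemma 2

Consider a random summable array of Poisson means, with one mean or one pair of means for each letter. Call it an *imitation* if the law of the resulting counts $(N_x)_{x\ne0}$ is within $\eta$ in total variation of their law under the true probabilities multiplied by $\bar n$. The true array is an imitation of itself. Let $\tilde F$ be the value of $F$ after the array is normalized. An event concerning $\tilde F$ includes the requirement that the normalized array is a population. For entropy, it must therefore have at most $K$ letters.

**Lemma 4.** *If one imitation has $\mathrm P(\tilde F\ge F_+)\ge1-\eta$ and another has $\mathrm P(\tilde F\le F_-)\ge1-\eta$, then $W_n\ge F_+-F_-$.*

*Proof.* Let $I$ be honest at size $n$. Whenever the Poisson samples have size at least $n$, apply $I$ to random subsamples of size $n$. This is a randomized function of the occupancy counts. Under the first imitation, the probability that $I$ is computed and misses $[F_+,\infty)$ is at most $\alpha+\eta$. Passing to the true array costs $\eta$, and the event that a sample is too small costs at most $2\eta$. So, at the true population, $I$ misses $[F_+,\infty)$ with probability at most $\alpha+4\eta$. The same holds for $(-\infty,F_-]$. Since $2\alpha+8\eta<1/2$, the claim follows. ∎

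Below, $z_\ell$ are independent fair signs and $c>0$ is a small constant. The perturbed arrays are imitations by (A2).

**Entropy.** We bound the terms of $G_n$ in four steps.

*Step 1.* Mix in a new letter with weight $u$. This is allowed because there are fewer than $K$ letters. The entropy changes by
$$
D(u)=-u\log u-(1-u)\log(1-u)-uH.
$$
For $u=\eta/(4\bar n)$, Lemma 4 bounds both $|D(u)|$ and $|D(u/2)|$ by $W_n$. Since $2D(u/2)-D(u)\ge u\log2$ and $D(u)\ge u(\log n-H)$, we obtain
$$
1+(\log n-H)_+=O(nW_n).
$$

*Step 2.* Let $\xi_\ell=-\log p_\ell-H$, which has mean zero and variance $\sigma^2$ under $\mathcal P$. For any $\mathcal P'$ carried by the support of $\mathcal P$,
$$
H(\mathcal P')-H=\mathrm E_{\mathcal P'}\xi-\mathrm{KL}(\mathcal P'\|\mathcal P). \tag{11}
$$
Suppose that $\sigma>0$. Let $\zeta$ be the positive or the negative part of $\xi$, chosen so that $\mathrm E\zeta^2\ge\sigma^2/2$. Use the array $\bar np_\ell(1+u\zeta_\ell)$ with $u=\eta(\bar n\mathrm E\zeta^2)^{-1/2}$. In (11), the first term has absolute value at least $u\mathrm E\zeta^2/2$, and the KL divergence is at most $u^2\mathrm E\zeta^2\le1/\bar n$. With Step 1, this gives $\sigma/\sqrt n=O(W_n)$.

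*Step 3.* Let $y_\ell\in[0,1/2]$ satisfy $\sum(\bar np_\ell y_\ell^2)^2\le\eta^2$, and use the array $\bar np_\ell(1+z_\ell y_\ell)$. Put $\bar y=\sum p_\ell z_\ell y_\ell$. Since $p_\ell y_\ell^2\le1/\bar n$, we have $\mathrm E\bar y^2\le1/\bar n$, and the first term in (11) has second moment at most $4\sigma^2/\bar n$. The likelihood ratio of $\mathcal P'$ to $\mathcal P$ is at most three, so the KL divergence is at least $c(\sum p_\ell y_\ell^2-\bar y^2)$. Lemma 4 and Steps 1 and 2 give
$$
\sum p_\ell y_\ell^2=O(W_n). \tag{12}
$$
The choice $y_\ell^2=c\min(1,1/(np_\ell))/\sqrt{S_n}$ yields $\sqrt{S_n}=O(nW_n)$.

It also follows that $\log(1+n)=O(nW_n)$. Step 1 applies if $H\le\frac12\log n$, and Step 2 applies if $\sigma^2\ge(\log n)^2/32$. Otherwise, by Chebyshev's inequality, at least half of the mass has $p_\ell\le n^{-1/4}$, and so $S_n\ge n^{1/4}/2$.

*Step 4.* It remains to show that $D/\sqrt n=O(W_n)$ when $D=H-\log n>0$. By Step 2 we may assume that $\sigma^2<D^2/8$. Then the letters with $np_\ell\le e^{-D/2}$ carry at least half of the mass. Apply (12) with $y_\ell^2=c\min(1,e^{D/4}/\sqrt n)$ on these letters and zero elsewhere. This gives $\min(1,D/\sqrt n)=O(W_n)$, which suffices unless $D$ exceeds both $\sqrt n$ and a large constant.

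In that case, merge these letters into groups with probabilities between $e^{-D/4}/n$ and $3e^{-D/4}/n$. The entropy drops by at least $D/8$. The occupancy counts change only if some group receives at least two observations. This has probability at most $3M^2D^2e^{-D/4}\le\eta$, so $W_n\ge D/8$.

**Le Cam divergence.** Here there are three steps.

*Step 1.* Mix a new letter with weight $u=\eta/(4\bar n)$ into each distribution. The divergence becomes $(1-u)L$ if the two new letters are the same, and $(1-u)L+u$ if they differ. Hence $1/n=O(W_n)$.

*Step 2.* Let $\xi_\ell=q_\ell/(p_\ell+q_\ell)$ and $A=(1-L)/2$, so that $A=\mathrm E_{\mathcal P}\xi=\mathrm E_{\mathcal Q}(1-\xi)$. For $0\le u\le1$, put
$$
p'_\ell=p_\ell\big(1-u(\xi_\ell-A)\big),\qquad q'_\ell=q_\ell\big(1-u(1-\xi_\ell-A)\big).
$$
Direct computation gives
$$
\mathrm E_{\mathcal P}\xi^2+\mathrm E_{\mathcal Q}(1-\xi)^2=A,\qquad \mathrm E_{\mathcal P}\xi^3+\mathrm E_{\mathcal Q}(1-\xi)^3\ge A/2 .
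$$
Since $p'q'/(p'+q')\le\xi^2p'+(1-\xi)^2q'$, the new divergence is at least $L+uAL$. In (A2) we have $\sum u_\ell=\bar nu^2AL$. If $\bar nAL\ge1$, take $u=\eta(\bar nAL)^{-1/2}$, and otherwise use Step 1. In either case $\sqrt{L(1-L)/n}=O(W_n)$. This completes the proof when $L>1/2$.

*Step 3.* Let $L\le1/2$. Work at scale $\bar n$, with $s_\ell=\bar n(p_\ell+q_\ell)$, $\delta_\ell=(p_\ell-q_\ell)/(p_\ell+q_\ell)$, and $S=S_{\bar n}\ge S_n$. We must show that $\sqrt S=O(nW_n)$. By Step 2 we may assume that $\bar nL\le S/16$. The letters with $|\delta_\ell|>1/2$ have $\sum s_\ell\le8\bar nL\le S/2$, and we set $y_\ell=0$ on them. On the other letters, define $y_\ell\ge0$ by
$$
s_\ell y_\ell^2=\frac{\eta\min(s_\ell,1)}{2\sqrt S}.
$$
Keep $s_\ell$ fixed and replace $\delta_\ell$ by $\delta_\ell+z_\ell y_\ell$. In (A2), $u_\ell\le\frac43s_\ell y_\ell^2$, so this is an imitation. The sum of $\phi_1$ over it is
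$$
\Phi=\bar nL+\sum z_\ell s_\ell y_\ell\delta_\ell+\frac12\sum s_\ell y_\ell^2 .
$$
The middle term has variance at most $2\bar nL$, and the last term lies between $\eta\sqrt S/8$ and $\sqrt S$. The two totals are $\bar n(1\pm\bar y)$, where $|\bar y|\le1/2$ and $\bar n\mathrm E\bar y^2\le1$. By (A4), $(\bar n\tilde F)^{1/2}\ge\Phi^{1/2}-2\bar n^{1/2}|\bar y|$. Hence, with probability at least $1-\eta$,
$$
\bar n(\tilde F-L)\ge\eta\sqrt S/8-O\big(\sqrt{\bar nL}+S^{1/4}\big).
$$
Lemma 4 and Steps 1 and 2 finish the proof. ∎

### B.4 Replacement of letters and simultaneous extremality

From now on, $\theta=\bar n/t\le1/8$ and $\chi(\lambda)=e^{-(1-\theta)s}$. This weight is chosen because
$$
\chi(\lambda)v_x(\theta\lambda)=\theta^rv_x(\lambda),\qquad\text{while }\theta^r\le\theta w_x\ \text{ for } r\ge1. \tag{13}
$$

**Lemma 5.** *Let $\nu^*$ be a $\sigma$-finite measure with $\int s\,d\nu^*<\infty$ and $\Delta(\nu^*,\nu)\le B$, and let $\kappa\in[0,1]$. Delete each true letter independently with probability $\chi(\lambda_\ell)$. Add new letters at the points of an independent Poisson process with intensity $(1-\kappa)\chi\,d\nu^*$. Finally, multiply all means by $\theta$. The law of the resulting counts $(N_x)_{x\neq0}$ differs from their true law at scale $\bar n$, in total variation, by*
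$$
O\Big(\sqrt\theta\,\Big(1+\int\kappa^2\chi\,d\nu\Big)^{1/2}\Big).
$$

*Proof.* Mark each true letter independently with probability $\chi_0=e^{-s/2}\ge\chi$, in such a way that every deleted letter is marked. Let the *selected* letters be either all marked letters or all marked letters that are not deleted. Let $R_x$ be the number of selected letters with count $x\neq0$.

We claim that, for either choice, the $R_x$ can be replaced by independent Poisson variables with the same means, independent of the occupancy counts of the unmarked letters, at a cost of $O(\sqrt\theta)$ in total variation.

Fix $x$. Call a letter *hidden* if its count is zero, or if it is selected and has count $x$. Condition on the set of hidden letters and on the full states of all other letters. This determines every $R_{x'}$ with $x'\ne x$, as well as the occupancy counts of the unmarked letters. Conditionally, $R_x$ is a sum of independent Bernoulli variables with parameters
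$$
\pi_\ell\le\frac{e^{-s_\ell/2}v_x(\theta\lambda_\ell)}{e^{-\theta s_\ell}}=(2\theta)^rv_x(\lambda_\ell/2)\le(2\theta)^r .
$$
Its conditional mean $\mu=\sum\pi_\ell1_{[\ell\text{ hidden}]}$ satisfies $\operatorname{Var}\mu\le(2\theta)^r\mathrm E\mu$. Thus $\mathrm E(\sqrt\mu-\sqrt{\mathrm E\mu})^2\le(2\theta)^r$. By (A3) and (A2), replacing $R_x$ by an independent Poisson variable costs at most $2(2\theta)^{r/2}$.

This bound persists after other coordinates have been replaced by independent variables. There are at most $r+1$ counts with total $r$, and $\sum_x\mathrm ER_x<\infty$. Replacing the coordinates one at a time therefore proves the claim.

It remains to compare two Poisson vectors with means $\int v_x(\theta\lambda)\,d\varrho$. For the truth, $\varrho=\chi_0\nu$. For the new array, $\varrho=(\chi_0-\chi)\nu+(1-\kappa)\chi\nu^*$. We pass through the intermediate measure $(\chi_0-\kappa\chi)\nu$ and use (A2) twice. By Cauchy–Schwarz, the squared distance in the first step is at most
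$$
\int(1-e^{-\theta s})\big(\sqrt{\chi_0}-\sqrt{\chi_0-\kappa\chi}\big)^2d\nu\le\theta\int\frac{\kappa^2s\chi^2}{\chi_0}\,d\nu\le\theta\int\kappa^2\chi\,d\nu .
$$
By (13), the squared distance in the second step is at most
$$
\sum_{x\ne0}\theta^r\Big(\sqrt{m_x(\nu)}-\sqrt{m_x(\nu^*)}\Big)^2\le\theta B .\qquad ∎
$$

For entropy, the replacement does not directly produce the functional that defines $\omega$. The next lemma bridges this gap. For $u>0$, put $k_u(\lambda)=e^{-\lambda}\lambda/(\lambda+u)$.

**Lemma 6.** *Let $\nu$ and $\nu'$ be any finite measures on $[0,t]$. There are finite measures $\nu^+$ and $\nu^-$ on $[0,t]$ such that $m_r(\nu^\pm)$ lies between $m_r(\nu)$ and $m_r(\nu')$ for every $r\ge0$ and, simultaneously for all $u>0$,*
$$
\int k_u\,d\nu^+\ge\max\Big\{\int k_u\,d\nu,\int k_u\,d\nu'\Big\},\qquad
\int k_u\,d\nu^-\le\min\Big\{\int k_u\,d\nu,\int k_u\,d\nu'\Big\}.
$$

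*Proof.* First suppose that both measures are carried by a finite set $X\subset(0,t]$, and impose the moment conditions only for $r\le r_0$. In the unknowns $y_\lambda=e^{-\lambda}\nu^+(\{\lambda\})\ge0$, these conditions are two-sided bounds on $\sum_{\lambda\in X}\lambda^ry_\lambda$. They define a compact polytope that contains the points corresponding to $\nu$ and $\nu'$. We show that a single vertex maximizes $\sum y_\lambda\lambda/(\lambda+u)$ for all $u$.

Start with $u=1$. By linear programming duality, there is an optimal vertex with $|X|$ active constraints whose outer normals form a basis in which the objective has nonnegative coordinates. These normals are of two kinds. The first are the vectors $\pm(\lambda^r)_{\lambda\in X}$, for $r$ in some set $A$. The second are the negative unit vectors at the points outside some set $X_0\subset X$, where $|X_0|=|A|$. Expand the objective for a general $u$ in the same basis:
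$$
\frac{\lambda}{\lambda+u}=\sum_{r\in A}c_r(u)\lambda^r-d_\lambda(u),\qquad \lambda\in X,
$$
where $d_\lambda(u)=0$ on $X_0$. The coefficients are continuous in $u$. Set $c_r=0$ for $r\notin A$.

The polynomial $\Pi(\lambda)=(\lambda+u)\sum c_r\lambda^r-\lambda$ is nonzero, because $\Pi(-u)=u$. Its coefficients are the sums of the consecutive blocks in the list
$$
(uc_0),\quad(c_0,\,-1,\,uc_1),\quad(c_1,\,uc_2),\quad(c_2,\,uc_3),\ \dots
$$
The number of sign changes in this list is at most the number of nonzero $c_r$, and summing blocks cannot increase it. By Descartes' rule of signs, $\Pi$ has at most that many positive roots. But $\Pi$ vanishes at the $|A|$ points of $X_0$. Hence $c_r(u)\ne0$ for every $r\in A$, and $\Pi$ has no other positive root. The latter fact means that $d_\lambda(u)\neq0$ for $\lambda\in X\setminus X_0$.

Thus no coordinate of the objective vanishes for any $u>0$. By continuity, all coordinates remain positive, and the vertex is optimal for every $u$.

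In general, approximate $\nu$ and $\nu'$ weakly by finitely supported measures on $(0,t]$, and let $r_0\to\infty$. The condition for $r=0$ bounds the total masses of the maximizers, and any weak limit point serves as $\nu^+$. Minimizing instead of maximizing gives $\nu^-$. ∎

### B.5 Proof of Lemma 3

Let $\nu^*$ be as in Lemma 5, and write $m=m(\nu)$ and $m^*=m(\nu^*)$. Expanding $m_x^*$ around $\sqrt{m_x}$ and using $\Delta(m,m^*)\le B$, we get
$$
\Big|\sum c_x(m_x^*-m_x)\Big|\le2\Big(B\sum\frac{c_x^2m_x}{w_x}\Big)^{1/2}+B\sup_x\frac{|c_x|}{w_x}, \tag{14}
$$
$$
\sum |c_x|m_x^*\le2\sum |c_x|m_x+2B\sup_x\frac{|c_x|}{w_x}. \tag{15}
$$

In both settings let $U=1+\int se^{-s/2}d\nu$, which is $O(S_t)$ and $O(t)$. Note that
$$
U=1+\sum_xr2^{1-r}m_x,\qquad s^j\chi=\sum_xr(r-1)\cdots(r-j+1)\theta^{r-j}v_x .
$$
Hence (14) and (15) give
$$
\sum c_x(m^*_x-m_x)=O(\sqrt U)\quad\text{if }|c_x|\le r^2\theta^{r-1}, \tag{16}
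$$
$$
\int s^j\chi\,d(\nu+\nu^*)=O(U)\quad\text{for } j=1,2,3. \tag{17}
$$

We will choose $\kappa$ so that $\int\kappa^2\chi\,d(\nu+\nu^*)=O(1)$. For small $\theta$, the array of Lemma 5 is then an imitation. Let $\Sigma f$ be the sum of a function $f$ over this array, before the multiplication by $\theta$. Its mean is
$$
\int f\,d\nu+\int f\chi\,d(\nu^*-\nu)-\kappa\int f\chi\,d\nu^*,
$$
and its variance is at most $\int f^2\chi\,d(\nu+\nu^*)$. By the Cauchy–Schwarz and Chebyshev inequalities, with probability at least $1-\eta/3$,
$$
\Sigma f=\int f\,d\nu+\int f\chi\,d(\nu^*-\nu)+O\Big(\Big(\int f^2\chi\,d(\nu+\nu^*)\Big)^{1/2}\Big). \tag{18}
$$
We use (18) at most three times for each array. If $f$ is a coordinate of $\lambda$, then $f\chi=\sum c_xv_x$ with $0\le c_x\le r\theta^{r-1}$. By (16)–(18), each total of the array is therefore $t+O(\sqrt U)$.

**Le Cam divergence.** Take $\kappa=0$, and let $\nu^*$ be any member of the ball. We claim that
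$$
\Sigma\phi=\int\phi\,d\nu+\int\phi e^{-s}\,d(\nu^*-\nu)+O(G). \tag{19}
$$
For $\phi=\phi_1$, this follows from (10), (16)–(18), and the bounds $\phi_1\le s$ and $|g_1|\le r$.

For $\phi=\phi_2$, use $0\le g_2\le r$ and
$$
\phi_2^2\chi\le\lambda_1\lambda_2\chi=\sum ij\,\theta^{r-2}v_{(i,j)} .
$$
These coefficients, like $g_2$, vanish unless $i,j\ge1$. Moreover,
$$
\sum_{i,j\ge1}m_{(i,j)}\le\int\min(\lambda_1,\lambda_2)\,d\nu\le\int\phi_2\,d\nu\le G^2 .
$$
So (19) follows from (10), (14), (15), and (18).

Now rescale both totals to $t$. Since $\phi_1$ is Lipschitz, this changes $\Sigma\phi_1$ by $O(\sqrt U)$, which is $O(G)$ when $L\le1/2$. Since $\phi_2$ is monotone and homogeneous, the rescaling multiplies $\Sigma\phi_2$ by $1+O(t^{-1/2})$. When $L>1/2$, the resulting change is $O((G^2+\omega)/\sqrt t)=O(G+\omega/\sqrt t)$. Apply Lemma 4 to two members of the ball whose integrals of $\phi e^{-s}$ differ by at least $\omega-1$. This proves Lemma 3 for $L$.

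**Entropy.** Choose $\nu_1$ and $\nu_2$ in the ball with $\int\lambda E_1(\lambda)\,d(\nu_1-\nu_2)\ge\omega-1$. Use Lemma 6 to obtain $\nu^+$ from $(\nu,\nu_1)$ and $\nu^-$ from $(\nu,\nu_2)$. Then $\Delta(\nu^\pm,\nu)\le B$. A change of variables gives
$$
\lambda E_1(\lambda)=\int_0^\infty k_u(\lambda)e^{-u}du,\qquad \lambda E_1(\theta\lambda)\chi(\lambda)=\int_0^\infty k_u(\lambda)e^{-\theta u}du .
$$
Put $D^\pm=\int\lambda E_1(\theta\lambda)\chi\,d(\nu^\pm-\nu)$. Lemma 6 holds for all $u$ at once, and $e^{-\theta u}\ge e^{-u}$. Therefore
$$
D^-\le0\le D^+,\qquad D^+-D^-\ge\omega-1. \tag{20}
$$

Let $\nu^*=\nu^\pm$. We first make sure that the new array has at most $K$ letters. The number of deleted letters, including those with probability zero, has mean $M_0=\int\chi\,d\nu=\sum_{r\ge0}\theta^rm_r\ge1$ and variance at most $M_0$. Since $\theta^r\le w_r$, the triangle inequality gives $\int\chi\,d\nu^*\le(\sqrt{M_0}+\sqrt B)^2$.

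Take $\kappa=\min(1,A_0/\sqrt{M_0})$ for a large constant $A_0$. Then $\int\kappa^2\chi\,d(\nu+\nu^*)=O(1)$, as required. If $\kappa=1$, no letters are added. Otherwise, the number added is Poisson with mean at most $M_0-(A_0-2\sqrt B-B)\sqrt{M_0}$. By Chebyshev's inequality, with probability at least $1-\eta/3$ no more letters are added than deleted.

Next, let $f(\lambda)=\lambda(a-\log\lambda)$ with $a=\log t-H$, so that $\int f\,d\nu=0$. Applying (4) at $\theta\lambda$ gives
$$
f\chi=\lambda E_1(\theta\lambda)\chi+\sum_{r\ge1}r\theta^{r-1}\big(a+\gamma_0+\log\theta-h_{r-1}\big)v_r .
$$
Also, $f^2=O((1+a^2)(\lambda+\lambda^3))$. By (5) and (16)–(18),
$$
\Sigma f=D^\pm+O(G\log(1/\theta)).
$$
Let $\Lambda=t+O(\sqrt U)$ be the total of the array. The entropy of the normalized array is $\tilde F=H+\log(\Lambda/t)+\Sigma f/\Lambda$. Hence, with probability at least $1-\eta$,
$$
t(\tilde F-H)=\big(1+O(t^{-1/2})\big)D^\pm+O(G\log(1/\theta)).
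$$
Lemma 4 and (20) complete the proof. ∎

### B.6 Proof of Proposition 3

Let $t=n-n^{2/3}$. Here $G=O(\sqrt t\log t)$. By Lemma 1, it suffices to show that $\omega/t\to0$ for each fixed $B$.

Put $\lambda_0=t/k$ and $y=\lambda/\lambda_0$. For $\nu'$ in the ball, let $d\mu=k^{-1}e^{-\lambda}d\nu'$, which has total mass at most two. For $r=1,2,3$, the mean $m_r(\nu)$ is at least a constant multiple of $n^{3-2\gamma}$. Also, $\lambda_0=O(n^{1-\gamma})$. So, for some $c>0$, we have $\int y^rd\mu=1+O(n^{-c})$ uniformly over the ball. In particular, $\int y(1-y)^2d\mu\to0$. For each $\zeta>0$ there is a $C_\zeta$ with $y|\log y|\le\zeta+C_\zeta y(1-y)^2$ for all $y\ge0$. It follows that $\int y|\log y|\,d\mu\to0$.

The function $\psi(\lambda)=e^\lambda E_1(\lambda)=\int_0^\infty e^{-u}(\lambda+u)^{-1}du$ satisfies $|\lambda\psi'(\lambda)|\le1$. Hence $|\psi(\lambda)-\psi(\lambda_0)|\le|\log y|$ and $\psi(\lambda_0)=O(\log n)$. Therefore
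$$
\frac1t\int\lambda E_1(\lambda)\,d\nu'=\int y\,\psi(\lambda)\,d\mu=\psi(\lambda_0)+o(1),
$$
uniformly over the ball. ∎

### B.7 Proof of Theorem 3

In this section constants depend on $\alpha$ and $\beta$. Let $J=\lfloor n^{1/3-\tau}\rfloor$, $n_1=n^{\beta+\tau}$, and $\zeta=n^{-4\tau}$. Then
$$
n_1/(\sqrt J\,\zeta^2)=O(n^{1-\tau/2}). \tag{21}
$$
We use the letters $0,1,\dots,J$ and parameters $\xi_1,\dots,\xi_J\in[-1,1]$. For $\ell\ge1$, let $q_\ell$ be proportional to $J+\ell$. There are two constructions, and in each $p_0$ takes the remaining mass of $\mathcal P$.

- For total variation, let $q_0=1/2$, $\rho=\sqrt{J/n_1}$, and $p_\ell=q_\ell(1+\rho\xi_\ell)$ for $\ell\ge1$.
- For the other two divergences, let $q_0=0$, $\rho=J/n_1$, and $p_\ell=\rho q_\ell(2+\xi_\ell)$ for $\ell\ge1$.

**A tailored CI.** Fix $\xi$, and let $F_\xi$ be the corresponding divergence. Split each sample at random into two halves. Using the first halves, call the most frequent letter of the first sample $0$. Rank the other letters by their frequency in the second sample, and call the top ones $J,J-1,\dots,1$. Break ties at random, and report the whole range of $F$ if there are too few letters. The $q_\ell$ have order $1/J$ and gaps of order $1/J^2$, and $n/J^3\ge n^{3\tau}$. By Bernstein's inequality, the names are correct at our pair with probability tending to one.

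In the second halves, lump all unnamed letters together and apply (A5) with error probability $\alpha/2$. Test $\mathcal P$ at radius $\zeta\rho$. For total variation, test $\mathcal Q$ at the same radius. For the other divergences, test $\mathcal Q$ at radius $\zeta$, and also reject if letter $0$ occurs in the second sample. By (21) there are enough observations, and $n\zeta\rho\to\infty$.

Consider any pair $(\mathcal P',\mathcal Q')$, with letters named by the first halves. It passes with conditional probability at most $\alpha$ unless it lies within the tested radii and, in the second construction, has $q'_0\le\zeta\rho$. Suppose that these conditions hold. For total variation, its divergence is within $w=\zeta\rho$ of $F_\xi$.

Each of the other two divergences is a constant minus $\sum\psi(p_\ell,q_\ell)$, where
$$
\psi(p,q)=\sqrt{pq}\qquad\text{or}\qquad\psi(p,q)=\frac12\Big(p\log\frac{p+q}p+q\log\frac{p+q}q\Big).
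$$
These functions are symmetric, concave, homogeneous of degree one, nondecreasing, and zero on the axes. Letter $0$ therefore contributes at most $\psi(\zeta\rho,1)$. On the other letters, changing $\mathcal P'$ to $\mathcal P$ costs at most $\sum\psi(|p'_\ell-p_\ell|,q'_\ell)\le\psi(\zeta\rho,1)$. Changing $\mathcal Q'$ to $\mathcal Q$ then costs at most
$$
\sum_{\ell=1}^J\psi(p_\ell,q_\ell)\frac{|q_\ell'-q_\ell|}{q_\ell}\le\zeta\psi(3\rho,1)\le3\psi(\zeta\rho,1).
$$
So the divergence is within $w=5\psi(\zeta\rho,1)$ of $F_\xi$.

Report $[F_\xi-w,F_\xi+w]$ if all tests pass, and the whole range otherwise. This CI is honest, and at our pair the tests pass with probability at least $1-\alpha-o(1)$. Hence, uniformly in $\xi$, the three divergences have, respectively,
$$
W_n=O(\zeta\rho),\qquad W_n=O(\sqrt{\zeta\rho}),\qquad W_n=O(\zeta\rho\log n). \tag{22}
$$

**An arbitrary CI.** Fix an integer $D>1/\tau$. For the three divergences, consider respectively the functions $|\xi|$, $\sqrt{2+\xi}$, and $(2+\xi)\log(2+\xi)$. None is a polynomial on $[-1,1]$. By the Hahn–Banach theorem, there are two laws on $[-1,1]$ that have the same first $D$ moments and give different means to the relevant function. Draw the $\xi_\ell$ independently from one law or from the other.

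By Chebyshev's inequality, the divergence concentrates under the two priors around two values. These differ by order $\rho$, $\sqrt\rho$, and $\rho$, respectively, and the fluctuations are of smaller order. For Jensen–Shannon, this uses $\psi(u,1)=\frac12(u-u\log u)+O(u^2)$ and $(\log n)/\sqrt J\to0$.

Now take Poisson samples with mean size $2n^\beta$. The second sample has the same law under both priors. Since $p_0\ge1/4$ and $\operatorname{Var}p_0=O(1/n_1)$, by (A2) we may replace $p_0$ by its mean at a cost of $o(1)$ in total variation. This mean is the same under both priors.

For $\ell\ge1$, the count of letter $\ell$ in the first sample has a mean of the form $a_\ell(1+y\xi_\ell)$, where $u_\ell=a_\ell y^2=O(n^{-\tau})$. Expanding (2) and using the matched moments, the squared $L^2$ distance between its two mixture likelihood ratios is at most $4\sum_{j>D}u_\ell^j/j!$. The total variation distance between the two laws of the data is thus $O(Jn^{-\tau D/2})+o(1)=o(1)$.

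With probability tending to one, the Poisson samples are large enough for $I$ to be applied to subsamples. Since $I$ is honest, under the first prior it contains points close to both values of the divergence with probability at least $1-2\alpha-o(1)>1/2$. The same then holds at some fixed $\xi$. By (22), on this event $|I|/W_n$ is at least a constant multiple of $\zeta^{-1/2}=n^{2\tau}$. ∎
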